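# On-Demand Monotone Classification and the Local Width of a Poset

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active monotone classification, the $n$ points of a partially ordered set $P$ have hidden labels. The goal is to probe few labels and return a monotone classifier whose error is close to the optimum $k$. Tao (PODS'18) showed that the width of $P$ governs the number of probes. The width is often large: it is $\Theta(n^{1-1/d})$ for uniformly random points in fixed dimension $d$.

We ask how many probes a *single verdict* of such a classifier needs, when verdicts are requested separately and must agree with one monotone classifier. We answer this with a parameter $\varphi$, the *local width* of $P$. It never exceeds the width, and is $O(\log^d n)$ with high probability for the random points above.

On every finite poset, with binary or real labels, expected error $(1+\epsilon)k$ is attainable with $(\varphi\log n/\epsilon)^{O(1/\epsilon^2)}$ probes per verdict. Conversely, on *every* point set in fixed dimension $d\ge2$, any constant approximation ratio requires $\Omega(\varphi^{1/(d-1)})$ probes for some verdict. Thus, in fixed dimension and for a fixed ratio above 1, local width determines the cost on each point set, up to a polynomial relationship and polylogarithmic factors. If expected error $k+\epsilon n$ is acceptable, polylogarithmically many probes per verdict suffice on every point set, for fixed $d$ and $\epsilon$. All bounds count probes only; computation and shared randomness are free.

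**Keywords:** Active Learning, Monotone Classification, Entity Matching, Local Computation

## 1 INTRODUCTION

An entity matching system must tell which pairs of records describe the same object. A common approach scores each candidate pair with $d$ similarity functions, which turns the pair into a point of $\mathbb{R}^d$, and pays a human to label some of the points [3, 24]. The verdicts are required to be *monotone*: if a pair is accepted, so is every pair that scores at least as high on all the functions. The true labels rarely have this property, so the system looks for monotone verdicts that contradict few labels.

Tao [24] showed that the human effort for this task is determined, up to logarithmic factors, by the *width* $w$, the largest number of mutually incomparable points. Indeed, $w$ probes are unavoidable on every point set. Unfortunately, $w$ is polynomial in the input size even for evenly spread data.

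This price buys the verdicts on all pairs, while a user may need only a few. Answering a request with the pair's own label is cheap, but such answers are not monotone. Nor can we simply let early answers constrain later ones, since one noisy label could then force a great many errors. We would like each request to be served with a few probes, *as if* a nearly optimal monotone classifier had been computed beforehand. This paper determines which point sets of fixed dimension allow this.

### 1.1 Problem Definitions

Let $(P,\preceq)$ be a known poset of $n\ge4$ elements, called points. When we write $P\subset\mathbb{R}^d$, the order is dominance: $p\preceq q$ if $p[i]\le q[i]$ for all $i$. Logarithms are to base 2 unless written $\ln$.

Each point has a hidden value $label(p)\in[0,1]$, which a *probe* reveals. The labels are *binary* if they lie in $\{0,1\}$, as in [24]. A classifier $\mathcal F:P\to[0,1]$ is *monotone* if $p\preceq q$ implies $\mathcal F(p)\le\mathcal F(q)$. Its error is

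$$error(\mathcal F,P)=|\{p\in P\mid \mathcal F(p)\ne label(p)\}|.$$

Let $k$ be the least error of a monotone classifier. The algorithm does not know $k$.

**Problem** (*On-Demand Monotone Classification*). An algorithm receives a random seed and a *request* $p\in P$. It probes adaptively and returns a value $\mathcal F(p)$. All requests use the same seed and share nothing else. For every labeling and every seed, the resulting $\mathcal F$ must be monotone. The *cost* is the largest number of probes made on one request. The aim is a low cost and a low expected error, where the labels are fixed and the expectation is over the seed.

An algorithm has *ratio* $c$ if its expected error is at most $ck$ on every labeling.

**Remarks.** As in [24], CPU time is not charged; neither is the length of the seed. Our algorithms only compare labels, and they answer every request in $P$ with the label of some point. Hence the range $[0,1]$ is no restriction, and binary labels give binary verdicts.

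### 1.2 Related Work

**Active Monotone Classification.** For binary labels, Tao [24] computes a whole classifier of expected error at most $2k$ with $O(w(1+\log\frac nw))$ expected probes. Tao and Wang [26] and Tao [25] reach error $(1+\epsilon)k$ with $\tilde O(w/\epsilon^2)$ probes, and [25] proves a nearly matching lower bound. General agnostic active learners, including the recent one of Hanneke [15], also output a whole classifier and pay for the VC dimension, which here is $w$. Backurs, Blum and Gupta [6] proposed to evaluate a near-optimal hypothesis at one point with few labels, and studied this for Lipschitz functions on the line.

**Local Reconstruction.** Our model is that of *local filters*, introduced by Saks and Seshadhri [22] following Ailon et al. [2]. The closest results concern two kinds of posets.

- On a full $d$-dimensional grid, with real labels, [22] achieves error $2^{O(d^2)}k$ with $(\log n)^{O(d)}$ probes.
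- If each point has at most $\Delta$ points above or below it and the height is $h$, Lange, Rubinfeld and Vasilyan [17] achieve error $2k$ for binary labels with $(\Delta\log n)^{O(\log h)}$ probes. Lange and Vasilyan [18] treat real labels under $\ell_1$ error on the same posets.

The guarantees of [17, 22] hold with high probability and come with small running time and short seeds. We do not claim those properties.

Lower bounds are known for grids and hypercubes [4, 7]. In particular, Bhattacharyya et al. [7] show that a nonadaptive filter yields a sparse two-hop spanner of the order. We know of no earlier result that identifies the cost on an arbitrary point set.

**Estimating the Optimal Error.** The value $k/n$ is the distance to monotonicity. Its estimation has been studied on the line [23], on grids [11], on bounded-degree posets [17], and in the streaming model [5].

### 1.3 Our Results

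**Local Width.** For $p\preceq q$, let $[p,q]=\{x\in P\mid p\preceq x\preceq q\}$. We regard $p$ and $q$ as close when this interval is small. For a point $z$ and an integer $b\ge1$, put

$$N^-(z,b)=\{p\preceq z : |[p,z]|\le b\},\qquad N^+(z,b)=\{q\succeq z : |[z,q]|\le b\}.$$

The *local width* of $P$ is

$$\varphi=\max_{z,\,b}\ \frac{\max\{|N^-(z,b)|,\ |N^+(z,b)|\}}{b}.$$

We always have $1\le\varphi\le w$. The table gives examples for fixed $d$; see Appendix A.

| $P$ | width $w$ | local width $\varphi$ |
|---|---|---|
| chain | $1$ | $1$ |
| antichain | $n$ | $1$ |
| grid $\{1,\dots,m\}^d$ | $\Theta(n^{1-1/d})$ | $O(\log^{d-1}n)$ |
| uniform random points (w.h.p.) | $\Theta(n^{1-1/d})$ | $O(\log^d n)$ |
| an antichain and one point above it | $n-1$ | $n/2$ |

**Relative Error.** Our main result is a pair of bounds.

**Theorem 1.** *Let $P$ be any finite poset, $t\ge1$ an integer, and $0<\epsilon\le1$. There is an on-demand algorithm with expected error at most $(1+\frac1t+\epsilon)k$ and cost $(\varphi\log n/\epsilon)^{O(t^2)}$. The constant in the exponent is absolute.*

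With $t=1$, the ratio is $2+\epsilon$ and the cost is polynomial in $\varphi$, $\log n$ and $1/\epsilon$. Taking $t=\lceil1/\epsilon\rceil$ and rescaling $\epsilon$ gives ratio $1+\epsilon$ at cost $(\varphi\log n/\epsilon)^{O(1/\epsilon^2)}$.

No geometric structure is assumed. In particular, the theorem covers both kinds of posets in Section 1.2, as $\varphi\le\Delta+1$ in the second. On random point sets, one verdict costs polylogarithmically many probes, whereas the whole classifier costs $\Omega(n^{1-1/d})$.

**Theorem 2.** *Let $P$ be any point set in $\mathbb{R}^d$ with $d\ge2$, and let $c\ge1$ be an integer. Every on-demand algorithm for $P$ that has ratio $c$ on binary labels has cost at least $\varphi^{1/(d-1)}/(90c^2d^2)$.*

This bound holds for each individual point set. In the plane it is linear in $\varphi$. Together, the two theorems give the following.

**Corollary 1.** *Fix $d\ge2$. For any family of point sets in $\mathbb{R}^d$, these statements are equivalent:*

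1. *The local width is polylogarithmic in $n$.*
2. *For binary labels, some polylogarithmic ratio is attainable at polylogarithmic cost.*
3. *For real labels and every fixed $\epsilon>0$, ratio $1+\epsilon$ is attainable at polylogarithmic cost.*

So a family that allows a crude approximation on demand also allows a nearly optimal one.

**Additive Error.** The obstacle in Theorem 2 vanishes if a small fraction of the points may be sacrificed.

**Theorem 3.** *Let $P$ be any point set in $\mathbb{R}^d$, $t\ge1$ an integer, and $0<\epsilon\le1$. There is an on-demand algorithm with expected error at most $(1+\frac1t)k+\epsilon n$ and cost $((\log n)^d/\epsilon)^{O(t^2)}$.*

**Corollary 2.** *On any point set in $\mathbb{R}^d$, the value $k$ can be estimated to within $\epsilon n$, with probability at least $2/3$, using $((\log n)^d/\epsilon)^{O(1/\epsilon^2)}$ probes in total.*

For fixed $d$ and $\epsilon$, one can therefore measure the quality of a choice of similarity functions with polylogarithmically many probes, even when $w=\Omega(n)$.

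**Techniques.** We route every comparable pair through a *hub*, so that each point uses few hubs. The key step (Section 2) turns *arbitrary* values on the hubs into an exactly monotone classifier that can be evaluated by reading few of them. Section 3 finds hub values that respect almost as many labels as an optimal classifier does.

We use the Chernoff bound in this form: a sum $X$ of independent indicators satisfies $\mathbf{Pr}[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbf E[X]$.

## 2 WARM UP: FROM HUB VALUES TO VERDICTS

### 2.1 The Classifier

A *hub system* is a finite set of hubs. Each hub $u$ has two sets $A_u,B_u\subseteq P$, and for all $p,q\in P$,

$$p\preceq q\iff p\in A_u\text{ and }q\in B_u\text{ for some hub }u.$$

The system has *degree* $H$, a positive integer, if each point lies in at most $H$ sets $A_u$ and at most $H$ sets $B_u$. This is a 2-hop reachability labeling [10], except that hubs need not be points. Write $m_u=|A_u|+|B_u|$.

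Suppose each hub has a value $val(u)\in[0,1]$. Call a point $p$ *satisfied* if

- $label(p)\le val(u)$ whenever $p\in A_u$, and
- $label(p)\ge val(u)$ whenever $p\in B_u$.

**Lemma 1.** *For a hub system of degree $H$, there is a deterministic rule that turns any hub values into a monotone classifier $\mathcal F$ with $\mathcal F(p)=label(p)$ at every satisfied point. Each $\mathcal F(p)$ is a hub value, and can be computed by reading at most $H^4$ hub values.*

Given a probability distribution $\mu$ on $P$, define its *heavy set*

$$S(\mu)=\{u\mid\mu(A_u)\ge1/H\}.$$

Since $\sum_u\mu(A_u)\le H$, we have $|S(\mu)|\le H^2$. Let $\mathcal S_p$ be the finite family of heavy sets of distributions supported on $\{x\mid x\preceq p\}$. This family is known without reading any value. Define

$$\mathcal F(p)=\max_{S\in\mathcal S_p}\ \min_{u\in S}\ val(u).\tag{1}$$

If $p\preceq q$ then $\mathcal S_p\subseteq\mathcal S_q$, so $\mathcal F$ is monotone.

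The point mass at $p$ has heavy set $\{u\mid p\in A_u\}$. On the other hand, at most $H$ hubs $u$ have $p\in B_u$, and their sets $A_u$ cover $\{x\mid x\preceq p\}$. So every $S\in\mathcal S_p$ contains one of these hubs, and in particular is nonempty. These two facts give

$$\min_{u:\,p\in A_u}val(u)\ \le\ \mathcal F(p)\ \le\ \max_{u:\,p\in B_u}val(u).$$

If $p$ is satisfied, the left side is at least $label(p)$ and the right side is at most $label(p)$. Hence $\mathcal F(p)=label(p)$.

### 2.2 Evaluating the Classifier

Formula (1) may involve all the hubs. It can be evaluated cheaply because the minimal hitting sets of $\mathcal S_p$ are as small as its members.

**Lemma 2.** *If a set $Z$ of hubs meets every member of $\mathcal S_p$, then so does some $Z^*\subseteq Z$ with $|Z^*|\le H^2$.*

*Proof.* Among the distributions on $\{x\mid x\preceq p\}$, let $\mu^*$ minimize $\max_{u\in Z}\mu(A_u)$. A minimizer exists by compactness. Let $a$ be the minimum. Since $Z$ meets $S(\mu^*)$, we have $a\ge1/H$. Put

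$$Z^*=\{u\in Z\mid\mu^*(A_u)=a\}.$$

Then $Z^*\subseteq S(\mu^*)$, so $|Z^*|\le H^2$.

Suppose $Z^*$ misses some $S(\mu)\in\mathcal S_p$. Then $\mu(A_u)<1/H\le a$ for all $u\in Z^*$. Also, $\mu^*(A_u)<a$ for all $u\in Z\setminus Z^*$. For small $\theta>0$, the distribution $(1-\theta)\mu^*+\theta\mu$ therefore gives mass below $a$ to every $A_u$ with $u\in Z$. This contradicts the choice of $a$. □

The procedure below is a real-valued form of the classical argument that bounds decision tree depth by the product of the two certificate complexities (see [9]). The *promise* of a set of hubs is the least value read in it so far, or $+\infty$ if none has been read.

```
Algorithm EVAL(p)
1. repeat H^2 times
2.     choose a member of S_p with the largest promise
3.     read the values of all its hubs
4. return L, the largest promise of a fully read member of S_p
```

EVAL reads at most $H^4$ values, and clearly $L\le\mathcal F(p)$. Suppose that $L<\mathcal F(p)$.

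Let $Z$ consist of the hubs that, at the end, are unread or have value at most $L$. By the definition of $L$, the set $Z$ meets every member of $\mathcal S_p$. Take $Z^*$ from Lemma 2.

Consider any round. The member attaining the maximum in (1) always has promise at least $\mathcal F(p)$, so the chosen member had promise above $L$. The chosen member contains some $u\in Z^*$. This hub gets read and lies in $Z$, so $val(u)\le L$. It was therefore unread before this round.

Thus each of the $H^2$ rounds reads a new element of $Z^*$. It follows that all of $Z^*$ is read, and all its values are at most $L$. Since $Z^*$ meets every member of $\mathcal S_p$, we get $\mathcal F(p)\le L$, a contradiction. This completes the proof of Lemma 1.

**Remark.** If $P\subset\mathbb{R}^d$, formula (1) also makes sense for a request $p\in\mathbb{R}^d\setminus P$, with $\min\emptyset=1$ and $\max\emptyset=0$. If $\mathcal S_p$ is empty or contains the empty set, nothing needs to be read. Otherwise the proof above applies unchanged. Our classifiers thus extend monotonically to all of $\mathbb{R}^d$ at the same cost per request.

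### 2.3 Hubs from Local Width

Small degree is not enough for relative error, because one noisy hub might serve many points. We also need each point to be lightly used as a hub, on average over the seed.

**Lemma 3.** *Every poset has a random hub system, independent of the labels, with the following properties for some integer $H=O(\varphi\log^2n)$:*

- *the hubs are the points of $P$, and $p\preceq u\preceq q$ for all $p\in A_u$ and $q\in B_u$;*
- *the system always has degree $H$;*
- *$\mathbf E[m_u]\le H$ for every $u\in P$.*

*Proof.* Fix $z$, and sort the points $q\succeq z$ by $|[z,q]|$. The $i$-th point has $|[z,q]|\ge i/\varphi$. Hence

$$\sum_{q\succeq z}\frac1{|[z,q]|}\le h:=\varphi(1+\ln n),\tag{2}$$

and the same holds for the points below $z$.

Give the points independent uniform ranks in $[0,1]$. As in hierarchical hub labelings [1], let

$$A_u=\{p\preceq u\mid u\text{ has the least rank in }[p,u]\},$$
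$$B_u=\{q\succeq u\mid u\text{ has the least rank in }[u,q]\}.$$

If $p\preceq q$, the point $u$ of least rank in $[p,q]$ has $p\in A_u$ and $q\in B_u$. So this is a hub system. By (2), $\mathbf E[m_u]\le2h$.

Set $\lambda=\ln(4n^2)$ and $H=\lceil6\lambda h\rceil$. With probability at least $1-n^2e^{-\lambda}=3/4$, every interval $I$ contains a point of rank at most $\lambda/|I|$. In that case, $p\in A_u$ implies that $u$ has rank at most $\lambda/|[p,u]|$.

For fixed $p$, the number of $u\succeq p$ with such a rank is a sum of independent indicators. Its mean is at most $\lambda h$ by (2), so it exceeds $H$ with probability at most $2^{-H}$. The sets $B_u$ are symmetric. As $2n2^{-H}\le1/4$, the system has degree $H$ with probability at least $1/2$.

Condition on having degree $H$. Then $\mathbf E[m_u]\le4h\le H$. □

These hubs are implicit in the algorithm RPE-perm of [24], which scans the points by rank. There, a probe at $u$ can eliminate $p$ only if $u$ comes first in the interval between them, since an earlier point of that interval would have been eliminated together with $u$ or with $p$.

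If $k=0$, the choice $val(u)=label(u)$ satisfies every point. The next section repairs this choice in the presence of noise.

## 3 THE NOISY CASE—RELATIVE ERROR

Sections 3.1–3.4 prove Theorem 1, and Section 3.5 proves Theorem 2.

### 3.1 Discarding Points

A pair $(p,q)$ is a *violation* if $p\prec q$ and $label(p)>label(q)$. We first discard about $k$ points so that few violations remain.

Let $\omega$ assign a nonnegative weight to each pair $p\prec q$. For $D\subseteq P$, let $W(D)$ be the total weight of the violations with both points outside $D$.

**Lemma 4.** *Suppose that $\omega$ does not depend on the labels, and that the pairs containing any one point have total weight at most $\sigma$, where $\sigma\ge1$. Let $t\ge1$ be an integer and $\delta,\epsilon\in(0,1]$. There are a set $D\subseteq P$, determined by the labels and a seed, and an event $\mathcal E$ of probability at least $1-\frac{\epsilon}{2n}$, such that:*

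1. *membership in $D$ can be tested with $(\sigma\log n/(\delta\epsilon))^{O(t^2)}$ probes;*
2. *on $\mathcal E$, we have $|D|\le2k$ and $W(D)\le3\delta k$;*
3. *$\mathbf E[\,|D|\cdot\mathbf 1_{\mathcal E}]\le(1+\frac1t)k$;*
4. *if $k=0$, then $D$ is always empty.*

*Proof.* We sample pairs, and let $D$ cover the sampled violations.

**Sampling.** Put $\beta=\frac{\epsilon}{4n}$, $\tau=\ln(4/\beta)$, $M=\tau/\delta$ and $\Delta=\lceil6\sigma M\rceil$. Sample each pair $p\prec q$ independently with probability $1-e^{-M\omega(p,q)}$.

A point lies in at most $\sigma M$ sampled pairs in expectation. With probability at least $1-n2^{-\Delta}\ge1/2$, no point lies in more than $\Delta$ of them. We condition the sample on this event, which needs no probes.

Call $D$ a *cover* if it contains a point of every sampled violation. We use a union bound in the style of filtering [19]. Before conditioning, a fixed $D$ is a cover with probability $e^{-MW(D)}$. So the probability that some cover has $W(D)>\delta(|D|+1)$ is at most

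$$\sum_{j\ge0}n^je^{-\tau(j+1)}\le2e^{-\tau}=\beta/2.$$

After conditioning, with probability at least $1-\beta$,

$$W(D)\le\delta(|D|+1)\quad\text{for every cover }D.\tag{3}$$

**A bipartite graph.** Let $\Gamma$ have a left and a right copy of $P$. For each sampled violation $(p,q)$, join the left copy of $p$ to the right copy of $q$. The edges at a vertex can be listed with $\Delta+1$ probes.

Every matching of $\Gamma$ has at most $k$ edges. The argument is that of Fulkerson's proof of Dilworth's theorem [13]. Read as arcs on $P$, the edges of a matching form vertex-disjoint paths. Along a path the points increase and the labels strictly decrease, so a monotone classifier is correct on at most one point of the path. It thus makes at least as many errors on the path as the path has edges.

**Covering.** Lemma 6 in Appendix B gives a set $C$ of vertices of $\Gamma$ whose membership test lists the edges at $(\Delta\log(n/\beta))^{O(t^2)}$ vertices. On an event $\mathcal E'$ of probability at least $1-\beta$, the set $C$ is a vertex cover of size at most $2k$. Moreover, $\mathbf E[|C|\mathbf 1_{\mathcal E'}]\le(1+\frac1t)k$, and $C$ never contains an isolated vertex.

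Let $D$ be the set of points with a copy in $C$. Let $\mathcal E$ be the event that both $\mathcal E'$ and (3) hold. Properties 1, 3 and 4 follow at once. On $\mathcal E$, the set $D$ is a cover of size at most $2k$. If $k\ge1$, then (3) gives $W(D)\le\delta(2k+1)\le3\delta k$. If $k=0$, there are no violations and $W(D)=0$. □

### 3.2 Choosing a Hub Value by Sampling

Fix $D$ and a hub $u$ with $m_u>0$. The *loss* of a value $v$ counts the surviving points that it leaves unsatisfied:

$$loss_u(v)=|\{p\in A_u\setminus D: label(p)>v\}|+|\{q\in B_u\setminus D: label(q)<v\}|.$$

Let $V_u$ be the number of violations in $(A_u\setminus D)\times(B_u\setminus D)$.

Given $\eta\in(0,1]$, the procedure FIT$(u)$ draws $s=\lceil36/\eta^2\rceil$ independent uniform elements from the disjoint union of $A_u$ and $B_u$. It probes them and tests their membership in $D$. Among the sampled labels, it returns the smallest one that minimizes the loss counted on the sample.

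**Lemma 5.** *The value $v$ returned by FIT$(u)$ satisfies*

$$\mathbf E[loss_u(v)]\le2\eta m_u+\frac{V_u}{\eta m_u}.$$

*Proof.* We first find a value of loss at most $2\sqrt{V_u}$. Let $v^*$ be the smallest label occurring in $P$ that is exceeded by the labels of at most $\sqrt{V_u}$ points of $A_u\setminus D$.

If $v^*$ is the least label in $P$, the second term of the loss is zero. Otherwise, more than $\sqrt{V_u}$ points of $A_u\setminus D$ have label at least $v^*$. Each of them forms a violation with each point of $B_u\setminus D$ whose label is below $v^*$. So there are at most $\sqrt{V_u}$ points of the latter kind. In both cases, $loss_u(v^*)\le2\sqrt{V_u}$.

Next, FIT minimizes the sample loss over *all* values. Indeed, any value can be moved down to the nearest sampled label, or up to the least sampled label if it lies below all of them, without increasing the sample loss.

Each of the two terms of $loss_u(v)/m_u$ is a tail probability of one random variable. The Dvoretzky–Kiefer–Wolfowitz inequality [20] says that its empirical version deviates by more than $x$ for some $v$ with probability at most $2e^{-2sx^2}$. The expected largest deviation of each term is therefore at most $\sqrt{\pi/(2s)}$. Comparing $v$ with $v^*$ gives

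$$\mathbf E[loss_u(v)]\le2\sqrt{V_u}+4m_u\sqrt{\pi/(2s)}\le2\sqrt{V_u}+\eta m_u.$$

Finally, $2\sqrt{V_u}\le\eta m_u+V_u/(\eta m_u)$. □

### 3.3 Algorithm

Take the random hub system of Lemma 3. For $p\prec q$, define $\omega=\omega_1+\omega_2$ by

$$\omega_1(p,q)=\mathbf E\Big[\sum_{u:\ p\in A_u,\ q\in B_u}\frac1{m_u}\Big],\qquad \omega_2(p,q)=\mathbf{Pr}[p\in A_q]+\mathbf{Pr}[q\in B_p].$$

These weights depend on the distribution of the hub system, and not on its outcome.

Consider the pairs containing a point $x$. Each of the at most $2H$ memberships of $x$ in a set $A_u$ or $B_u$ contributes at most 1 to their $\omega_1$-weight. Their $\omega_2$-weight is at most $2H+\mathbf E[m_x]\le3H$. So Lemma 4 applies with $\sigma=5H$. Set

$$\eta=\frac{\epsilon}{16H},\qquad\delta=\frac{\epsilon\eta}{12}.\tag{4}$$

The seed has three independent parts: the seed of Lemma 4, the hub system, and the random choices of FIT at each hub. Together with the labels, they determine

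$$val(u)=\begin{cases}label(u)&\text{if }u\notin D,\\ \text{FIT}(u)&\text{if }u\in D.\end{cases}$$

On request $p$, the algorithm runs EVAL$(p)$ and computes each hub value when it is needed. All requests see the same hub values, so by Lemma 1 the answers are always monotone.

### 3.4 Bounding the Error and the Cost

A point outside $D$ that contributes to no loss is satisfied. Hence, by Lemma 1,

$$error(\mathcal F,P)\le|D|+\sum_u loss_u(val(u)).\tag{5}$$

If $k=0$, then $D=\emptyset$ and all losses vanish, so the error is always zero. Assume $k\ge1$.

Fix the first part of the seed, and with it $D$. The hub system is independent of this part, so its distribution is unchanged. Split $W(D)=W_1+W_2$ according to $\omega=\omega_1+\omega_2$.

**Hubs outside $D$.** A point counted in $loss_u(label(u))$ forms a violation with $u$, and both points lie outside $D$. Such a violation $(p,q)$ is counted at hub $q$ if $p\in A_q$, and at hub $p$ if $q\in B_p$. The expected total loss of these hubs is thus $W_2$.

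**Hubs in $D$.** By the definition of $\omega_1$, we have $\mathbf E[\sum_uV_u/m_u]=W_1$. By Lemmas 5 and 3, the expected total loss of the hubs in $D$ is at most

$$2\eta\sum_{u\in D}\mathbf E[m_u]+\frac{W_1}\eta\ \le\ 2\eta H|D|+\frac{W_1}\eta.$$

On the event $\mathcal E$, the sum in (5) therefore has conditional expectation at most

$$2\eta H|D|+\frac{W(D)}\eta\ \le\ 4\eta Hk+\frac{3\delta k}\eta\ =\ \frac{\epsilon k}2.$$

Off $\mathcal E$, the error is at most $n$. Altogether,

$$\mathbf E[error(\mathcal F,P)]\le\Big(1+\frac1t\Big)k+\frac{\epsilon k}2+\frac{\epsilon}{2n}\cdot n\le\Big(1+\frac1t+\epsilon\Big)k.$$

A request reads at most $H^4$ hub values. Each value needs at most $s+1$ probes and $s+1$ membership tests for $D$. The quantities $H$, $s$, $\sigma$ and $1/\delta$ are all polynomial in $\varphi\log n/\epsilon$. By Lemma 4, the cost is $(\varphi\log n/\epsilon)^{O(t^2)}$. This proves Theorem 1.

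### 3.5 Lower Bound

Let an algorithm for $P\subset\mathbb{R}^d$ have ratio $c$ on binary labels and cost $T$. It must be exact on both constant labelings, so $T\ge1$.

We may assume that no two points share a coordinate. To arrange this, replace each coordinate by its rank on that axis, breaking ties by the lexicographic order of the points. This preserves the dominance relation.

Negating all coordinates and complementing all labels and answers exchanges $N^-$ with $N^+$. So we may also assume that $K=N^-(z,b)$ has size $\varphi b$ for some $z$ and $b$. The plan is to hide many 1-labels in $K$, in places where the request $z$ rarely looks.

**Watched Points.** Let $f_0$ be the labeling that is 0 on $\{x\mid x\preceq z\}$ and 1 elsewhere. It is monotone, so under $f_0$ the algorithm answers 0 at $z$ with probability 1. Let $\pi(x)$ be the probability that this request probes $x$. Then $\sum_x\pi(x)\le T$.

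Set $m=3cdb$, and call $x$ *watched* if $\pi(x)>\frac1{10m}$. There are at most $10mT$ watched points.

Cut each of the first $d-1$ axes into at most $10mT/b=30cdT$ intervals, each containing the coordinates of at most $b$ watched points. Choosing one interval on each of these axes defines a *column*. There are at most $(30cdT)^{d-1}$ columns.

**Claim.** *Every column contains fewer than $m$ points of $K$.*

Suppose that the set $Q$ of points of $K$ in some column has size at least $m$. Let $U'=\bigcup_{q\in Q}[q,z]$, and let $q_0\in Q$ have the least last coordinate.

Consider $x\in[q,z]\setminus[q_0,z]$ with $q\in Q$. Then $x[i]<q_0[i]$ for some $i$. We have $i\ne d$, because $x[d]\ge q[d]\ge q_0[d]$. Since $q[i]\le x[i]<q_0[i]$, the coordinate $x[i]$ lies in the column's interval on axis $i$. Hence the number of watched points in $U'$ is at most

$$|[q_0,z]|+(d-1)b\le db.$$

Delete minimal elements from $U'$, one at a time, until a set $U$ of exactly $m$ points remains. Like $U'$, it is closed upward within $\{x\mid x\preceq z\}$.

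Obtain $f_1$ from $f_0$ by giving label 1 to the *unwatched* points of $U$. Giving label 1 to all of $U$ would produce a monotone labeling. So $k\le db$ under $f_1$.

With probability at least $9/10$, the request $z$ under $f_0$ probes no unwatched point of $U$. On these seeds it runs identically under $f_1$ and answers 0. Monotonicity then forces $\mathcal F=0$ on all of $U$, which makes at least $m-db\ge2cdb$ errors. The expected error under $f_1$ is at least $1.8\,cdb>ck$. This contradiction proves the claim.

By the claim, $\varphi b\le3cdb\,(30cdT)^{d-1}$. Therefore

$$T\ \ge\ \frac1{30cd}\Big(\frac{\varphi}{3cd}\Big)^{1/(d-1)}\ \ge\ \frac{\varphi^{1/(d-1)}}{90c^2d^2},$$

which is Theorem 2.

The proof examines only the run on request $z$. It therefore also applies to algorithms that remember earlier requests, since $z$ may be requested first.

## 4 THE NOISY CASE—ADDITIVE ERROR

With an additive allowance, we can afford to run FIT at every hub. The hubs then need not be points, and a range tree supplies them.

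**Proof of Theorem 3.** On each axis, build a balanced binary search tree over the distinct coordinates of $P$. A hub is a tuple $u=(u_1,\dots,u_d)$ with one node from each tree. Say that $p$ *belongs to* $u$ if each $u_i$ is $p[i]$ or an ancestor of $p[i]$. Among the points that belong to $u$, put those with $p\preceq u$ in $A_u$ and those with $p\succeq u$ in $B_u$. Drop the hubs with $m_u=0$.

If $p\preceq q$, the tuple $u$ of lowest common ancestors has $p\in A_u$ and $q\in B_u$. So this is a hub system of degree $H=(\lfloor\log n\rfloor+1)^d$. In particular, $\sum_um_u\le2Hn$.

Apply Lemma 4 with $\sigma=2H$, the parameters (4), and

$$\omega(p,q)=\sum_{u:\ p\in A_u,\ q\in B_u}\frac1{m_u}.$$

Set $val(u)=\text{FIT}(u)$ for every hub, and answer requests with EVAL.

Here $\sum_uV_u/m_u=W(D)$. By Lemma 5, on $\mathcal E$ the total loss has conditional expectation at most

$$4\eta Hn+\frac{3\delta k}{\eta}\le\frac{\epsilon n}2.$$

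Inequality (5) still holds. So the expected error is at most

$$\Big(1+\frac1t\Big)k+\frac{\epsilon n}2+\frac\epsilon2\le\Big(1+\frac1t\Big)k+\epsilon n.$$

As in Section 3.4, the cost is $(H\log n/\epsilon)^{O(t^2)}=((\log n)^d/\epsilon)^{O(t^2)}$. □

**Proof of Corollary 2.** Apply Theorem 3 with $t=\lceil40/\epsilon\rceil$ and with $\epsilon/40$ in place of $\epsilon$. The excess $error(\mathcal F,P)-k$ is nonnegative and has mean at most $\epsilon n/20$. By Markov's inequality, it is at most $\epsilon n/2$ with probability at least $0.9$.

Now request and probe $O(1/\epsilon^2)$ independent uniform points. By Hoeffding's inequality, the fraction on which $\mathcal F$ differs from the label is within $\epsilon/2$ of $error(\mathcal F,P)/n$ with probability at least $0.9$. Return $n$ times this fraction. □

## 5 CONCLUSIONS

Width measures the probes needed to learn a whole monotone classifier. We have shown that local width plays the corresponding role for a single verdict. Small local width permits ratio $1+\epsilon$ at low cost on every poset, and in fixed dimension it is necessary even for a crude ratio.

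Three questions remain open. First, our lower bound weakens with the dimension, and we do not know whether a bound polynomial in $\varphi$ holds for every poset. Second, we do not know the right dependence on $\epsilon$ for ratio $1+\epsilon$. Third, our algorithms use the geometry of all of $P$ freely, and it would be useful to have an index that makes their running time comparable to their probing cost.

## REFERENCES

[1] I. Abraham, D. Delling, A. V. Goldberg, and R. F. Werneck. 2012. Hierarchical hub labelings for shortest paths. In *ESA*.

[2] N. Ailon, B. Chazelle, S. Comandur, and D. Liu. 2008. Property-preserving data reconstruction. *Algorithmica* 51, 2.

[3] A. Arasu, M. Götz, and R. Kaushik. 2010. On active learning of record matching packages. In *SIGMOD*.

[4] P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. 2014. Limitations of local filters of Lipschitz and monotone functions. *ACM Trans. Comput. Theory* 7, 1.

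[5] A. Azarmehr, S. Behnezhad, L. Chung, A. Ghafari, J. Lange, and R. Rubinfeld. 2026. Streaming algorithms for monotonicity testing. arXiv:2608.07073.

[6] A. Backurs, A. Blum, and N. Gupta. 2020. Active local learning. In *COLT*.

[7] A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, and D. P. Woodruff. 2012. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. *SIAM J. Discrete Math.* 26, 2.

[8] G. Brightwell. 1992. Random $k$-dimensional orders: width and number of linear extensions. *Order* 9.

[9] H. Buhrman and R. de Wolf. 2002. Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.* 288, 1.

[10] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. 2003. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.* 32, 5.

[11] S. Fattal and D. Ron. 2010. Approximating the distance to monotonicity in high dimensions. *ACM Trans. Algorithms* 6, 3.

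[12] U. Feige, Y. Mansour, and R. E. Schapire. 2015. Learning and inference in the presence of corrupted inputs. In *COLT*.

[13] D. R. Fulkerson. 1956. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. AMS* 7.

[14] M. Ghaffari. 2022. Local computation of maximal independent set. In *FOCS*. arXiv:2210.01104.

[15] S. Hanneke. 2025. Agnostic active learning is always better than passive learning. In *NeurIPS*.

[16] J. E. Hopcroft and R. M. Karp. 1973. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.* 2, 4.

[17] J. Lange, R. Rubinfeld, and A. Vasilyan. 2022. Properly learning monotone functions via local correction. In *FOCS*. arXiv:2204.11894.

[18] J. Lange and A. Vasilyan. 2023. Agnostic proper learning of monotone functions: beyond the black-box correction barrier. In *FOCS*. arXiv:2304.02700.

[19] S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. 2011. Filtering: a method for solving graph problems in MapReduce. In *SPAA*.

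[20] P. Massart. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 3.

[21] H. N. Nguyen and K. Onak. 2008. Constant-time approximation algorithms via local improvements. In *FOCS*.

[22] M. Saks and C. Seshadhri. 2010. Local monotonicity reconstruction. *SIAM J. Comput.* 39, 7.

[23] M. Saks and C. Seshadhri. 2017. Estimating the longest increasing sequence in polylogarithmic time. *SIAM J. Comput.* 46, 2.

[24] Y. Tao. 2018. Entity matching with active monotone classification. In *PODS*.

[25] Y. Tao. 2025. Monotone classification with relative approximations. arXiv:2506.10775.

[26] Y. Tao and Y. Wang. 2021. New algorithms for monotone classification. In *PODS*.

## A: WIDTH AND LOCAL WIDTH

**The bounds $1\le\varphi\le w$.** The first follows from $N^-(z,1)=\{z\}$. For the second, split $P$ into $w$ chains by Dilworth's theorem. The points $p\preceq z$ of one chain have strictly nested intervals $[p,z]$, so at most $b$ of them lie in $N^-(z,b)$. The case of $N^+$ is symmetric.

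**A whole classifier needs $w$ probes.** Take an antichain $S$ of size $w$. Give label 1 to every point strictly above a point of $S$, and label 0 to the other points outside $S$. Every binary labeling of $S$ then has $k=0$. An algorithm of finite ratio must be exact on all of them, and so must probe all of $S$.

**Grids.** In $\{1,\dots,m\}^d$, a point of $N^\pm(z,b)$ is determined by side lengths $a_1,\dots,a_d\le m$ with product at most $b$. Given the first $d-1$ of them, there are at most $b/(a_1\cdots a_{d-1})$ choices for $a_d$. Summing gives $\varphi\le(1+\ln m)^{d-1}$.

The grid is a union of $m^{d-1}$ chains. The points of a given coordinate sum form an antichain, and some sum occurs at least $m^{d-1}/d$ times. Hence $w=\Theta(n^{1-1/d})$.

**Random points.** Draw $P$ uniformly from $[0,1]^d$, with $d$ fixed. The width is $\Theta(n^{1-1/d})$ with high probability [8].

Let $vol(p,z)$ be the volume of the box spanned by $p\preceq z$. Given $p$ and $z$, the number of other points in this box is binomial with mean $(n-2)\,vol(p,z)$. If the mean is at least $40\ln n$, the count is below half the mean with probability at most $n^{-5}$. So, with high probability, every $p\in N^-(z,b)$ has

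$$vol(p,z)\le v_b:=\frac{2b+40\ln n}{n-2},$$

simultaneously for all $z$ and $b$.

For $1/n\le v\le1$, the region $\{x\preceq z\mid vol(x,z)\le v\}$ has volume at most

$$v\sum_{j<d}\frac{\ln^j(1/v)}{j!}\le v(1+\ln n)^{d-1},$$

where the left side is the probability that a product of $d$ independent uniform variables is at most $v$. For $v>1$, the final bound is trivial.

A Chernoff bound and a union bound over $z$ and $b\le n$ now give $|N^-(z,b)|=O((b+\log n)\log^{d-1}n)$ with high probability. The same holds for $N^+$, so $\varphi=O(\log^dn)$.

## B: A LOCAL VERTEX COVER

The lemma below combines known ideas: local simulation of augmenting-path phases [21], and an approximate form of König's theorem (see [12] for local bipartite vertex cover). We prove it in the form that we need, using two published results.

**Fact 1** (Ghaffari [14], as stated in [17, Theorem 1]). *For a graph with $N$ vertices and maximum degree $\Delta'$, a memoryless algorithm with a shared seed answers vertex queries using $\mathrm{poly}(\Delta',\log(N/\gamma))$ neighbor-list queries each. With probability at least $1-\gamma$, its answers describe one maximal independent set.*

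**Fact 2** (Hopcroft and Karp [16]). *Suppose a matching has no augmenting path with fewer than $\ell$ edges. After augmenting along a maximal family of vertex-disjoint augmenting paths with $\ell$ edges, there is no augmenting path with at most $\ell$ edges.*

**Lemma 6.** *Let $\Gamma$ be an unknown subgraph of a known bipartite graph with $2n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. Suppose every matching of $\Gamma$ has at most $k$ edges. For every integer $t\ge1$ and $\beta\in(0,1)$, there are a seed-determined vertex set $C$ and an event $\mathcal E'$ of probability at least $1-\beta$ such that:*

- *membership in $C$ can be tested by listing the edges of $\Gamma$ at $(\Delta\log(n/\beta))^{O(t^2)}$ vertices;*
- *on $\mathcal E'$, the set $C$ is a vertex cover of $\Gamma$ of size at most $2k$;*
- *$\mathbf E[|C|\mathbf 1_{\mathcal E'}]\le(1+\frac1t)k$;*
- *$C$ never contains an isolated vertex of $\Gamma$.*

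In Lemma 4, the known graph is the one formed by all sampled pairs.

*Proof.* **The matching.** Start with the empty matching, and run phases $\ell=1,3,\dots,2t-1$ with independent seeds.

In phase $\ell$, form a conflict graph whose vertices are the $\ell$-edge paths of the known graph. Join two paths if they intersect and both are augmenting in $\Gamma$ for the current matching. This graph has at most $2n\Delta^\ell$ vertices and degree at most $(\ell+1)^2\Delta^\ell$. Apply Fact 1 with $\gamma=\beta/t$, and augment along the augmenting paths of the independent set.

Let $\mathcal E'$ be the event that all $t$ applications succeed. On $\mathcal E'$, Fact 2 shows that the final matching $\mathcal M$ has no augmenting path with at most $2t-1$ edges.

Testing whether an edge is matched after a phase takes $(\Delta\log(n/\beta))^{O(t)}$ edge listings and tests of the previous matching. So a test for $\mathcal M$ takes $(\Delta\log(n/\beta))^{O(t^2)}$ listings.

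**The cover.** Assume $\mathcal E'$. Direct unmatched edges from left to right, and matched edges from right to left. Let $X_0$ be the set of unmatched left vertices. For $1\le i\le t$, let $Y_i$ be the set of right vertices at distance exactly $2i-1$ from $X_0$.

Every vertex of $Y_i$ is matched, since otherwise there would be a short augmenting path. Let $X_i$ be the set of partners of $Y_i$. For $1\le j\le t$, define

$$C_j=(Y_1\cup\dots\cup Y_j)\ \cup\ \{\text{left vertices outside }X_0\cup\dots\cup X_{j-1}\}.$$

All neighbors of $X_0\cup\dots\cup X_{j-1}$ lie in $Y_1\cup\dots\cup Y_j$, so $C_j$ is a vertex cover. It contains only matched vertices. Since $|X_i|=|Y_i|$, its size is $|\mathcal M|+|Y_j|$.

The sets $Y_j$ are disjoint sets of matched right vertices, so $\sum_j|Y_j|\le|\mathcal M|\le k$. Let the seed choose $j$ uniformly, independently of the phases, and put $C=C_j$. Then $|C|\le2k$, and the average of $|C|$ over $j$ is at most $(1+\frac1t)k$.

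Membership in $C$ depends only on $\Gamma$ and $\mathcal M$ within distance $2t$ of the vertex. This multiplies the number of listings by $\Delta^{O(t)}$.

Finally, make the test answer "no" if the vertex is isolated, or if the computation exceeds its budget or meets an inconsistency. This changes nothing on $\mathcal E'$, and it gives the first and last properties for every seed. □
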